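# A Dichotomy for the Consistency of Symmetric Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a symmetric table of rational probabilities for a pair of finite-valued variables, and assert it for every edge of an input graph. We determine, for every such table, the complexity of deciding whether the assertions are consistent. If the table is a mixture of i.i.d. pairs, they always are. If its support has a bipartite component, they are consistent exactly when the input graph is bipartite. For every other table the problem is NP-complete, and it is NP-hard even to distinguish consistent instances from $\epsilon$-inconsistent ones, where $\epsilon>0$ depends only on the table. This is an analogue for statistics of the Hell–Nešetřil theorem.

We also classify finite families of symmetric tables with connected, non-bipartite supports. Any two different tables of this kind with the same marginal already give an NP-hard problem, again with a constant gap.

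## 1 Introduction

### 1.1 One statistic, asserted many times

A survey reports that each member of a network answers "yes" with probability $\frac12$, and that any two neighbors disagree with probability $.51$. Can the report be true? The answer depends on the network. It can be true of a triangle, but not of a large clique.

Kilian and Naor [12] proved that checking pairwise statistics for consistency is NP-hard, even approximately. In their theorem the reduction chooses the probabilities. We fix the probabilities in advance and ask:

- Which statistics are hard to check, when the input says only where they hold?

We answer this for every symmetric pairwise statistic. In particular, the survey above is NP-hard to check.

### 1.2 Previous work

Exact consistency of pairwise Boolean statistics was shown to be NP-hard by Pitowsky [18] and by Koller and Megiddo [13]. Kilian and Naor obtained a constant gap by means of zero-knowledge PCPs. Recent papers treat related optimization problems [5, 10]. In all of these problems the probabilities are part of the input.

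Some individual tables are known to be hard, because they express coloring problems. The introductory example of [12] is the uniform distribution on pairs of distinct colors out of three, written with Boolean indicators. More generally, let $H$ be an arc-transitive graph. The uniform distribution on its arcs is consistent on a graph $G$ exactly when $G$ has a homomorphism to $H$. Hell and Nešetřil [9] showed that the latter question is NP-complete for every loopless non-bipartite $H$. Similarly, the table "two disjoint events of probability $p$" asks whether the fractional chromatic number is at most $1/p$. This is NP-complete for each fixed rational $0<p<\frac12$ [21, Theorem 3.9.2].

These arguments rely on pairs of values that are forbidden. A typical table forbids nothing, and we know of no earlier classification.

The same consistency notion has been defined for quantum states, under the name $G$-extendibility, by Allerstorfer et al. [1]. They study special states, mainly on complete graphs. For classical tables, consistency on all complete graphs is the subject of de Finetti's theorem; see Mai [14].

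### 1.3 Tables, consistent graphs and the dichotomy

**Definition 1** A *table* on a finite set $D$ is a probability distribution $\mu$ on $D\times D$ with rational entries and $\mu(a,b)=\mu(b,a)$. Its *support graph* has the values of positive marginal probability as vertices, and an edge or loop $ab$ whenever $\mu(a,b)>0$. The table is *ergodic* if this graph is connected and not bipartite. It is *completely positive* if it is a sum of matrices $qq^{\mathsf T}$ with $q\ge0$, that is, a mixture of i.i.d. pairs.

**Definition 2** A graph is *$\mu$-consistent* if there are jointly distributed $D$-valued variables $X_u$, one for each vertex, such that $(X_u,X_v)$ has law $\mu$ for every edge $uv$. As in [12], it is *$\epsilon$-inconsistent* if no such variables satisfy
$$|\Pr[X_u=a\wedge X_v=b]-\mu(a,b)|\le\epsilon$$
for all edges $uv$ and all $a,b\in D$.

**Theorem 1** Let $\mu$ be a table.

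1. If $\mu$ is completely positive, every graph is $\mu$-consistent.
2. If the support graph of $\mu$ has a bipartite component, the $\mu$-consistent graphs are exactly the bipartite graphs.
3. Otherwise $\mu$-consistency is NP-complete. Moreover, for some $\epsilon=\epsilon(\mu)>0$ it is NP-hard to distinguish $\mu$-consistent graphs from $\epsilon$-inconsistent ones.

A Boolean table is completely positive exactly when its covariance is nonnegative. This gives the following special case.

**Corollary 2** Fix a Boolean table with $\Pr[X_u]=p$ and $\Pr[X_u\wedge X_v]=q$. Consistency is NP-hard, with a constant gap, if $q<p^2$ and $(p,q)\ne(\frac12,0)$. Otherwise it is decidable in polynomial time.

On larger domains hardness does not require negative correlation. On $\mathbb Z_5$, put $\mu(a,a)=5/55$ and $\mu(a,a\pm1)=3/55$. This matrix is positive definite, so no function of $X_u$ is negatively correlated with the same function of $X_v$. However, a mixture of i.i.d. pairs with this support has $\Pr[X_u=X_v]\ge\frac12$, whereas here the probability is $5/11$. So this table is hard.

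For a finite family of tables on $D$, an instance is a list of constraints "$(X_u,X_v)$ has law $\mu$", with $u\neq v$ and $\mu$ in the family. Consistency and $\epsilon$-inconsistency are defined as before.

**Theorem 3** Fix a finite family of ergodic tables. If all of them are completely positive and no two have the same marginal, consistency is decidable in polynomial time. Otherwise it is NP-complete, and for some $\epsilon>0$ it is NP-hard to distinguish consistent instances from $\epsilon$-inconsistent ones.

For example, take two assertions about fair bits: "they are independent" and "they agree with probability $.51$". Each is trivial alone, and together they are NP-hard.

### 1.4 Techniques used

We start from the zero-knowledge proof of 3-colorability [7], repeated in parallel as in [6] and made smooth by Khot's method [11]. As in [12], zero knowledge lets the reduction compute the statistics of a proof that it cannot find. The vertices of our graph are tuples of questions, only one of which is used by the honest assignment. A similar device appears in [19].

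To pass from strings with an exact histogram to independent coordinates, we prove a variant of the multi-slice invariance principle of Braverman et al. [3], using the same kind of coupling. A variant is needed because our alphabet grows with the input. Decoding a smooth game from linear relations among degree-one coefficients follows [8, 4]. The use of a least eigenvalue to force degree one follows [2].

The least eigenvalue argument does not apply to positive semidefinite tables. For these we use the fact that a statistic is an equation: it must stay constant when we change the weights of the edges. We change the weights in a direction along which the derivative is essentially a sum of squares.

The external results used in the proofs are the gap hardness of 3-coloring [17], parallel repetition [20] and the invariance principle of [15]. We do not use the recent Unique Games theorem [16].

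### 1.5 Intuition

We first prove the easy statements. If $\mu$ is a mixture of i.i.d. pairs, choose one term of the mixture and sample all vertices independently from it. This proves part 1 of Theorem 1. It also proves the first half of Theorem 3, where an instance is consistent exactly when constraints that share a variable use the same table.

A bipartite graph is consistent with every table: draw $(a,b)\sim\mu$, and give $a$ to one side and $b$ to the other. Now suppose the support graph has a bipartite component. An edge of an odd cycle would take values in that component with positive probability. The whole cycle would then do so, which is impossible. This proves part 2.

All of our problems are in NP. By Carathéodory's theorem a consistent instance has a solution with polynomial support, and a guessed support can be checked by linear programming.

For the hard cases, let $t\in[N]$ be a uniform secret, and attach to each string $x\in D^N$ the variable $x_t$. Two strings then have law $\mu$ exactly when their joint histogram is $\mu$. A cheater might try to imitate this with a function in which no coordinate matters much. Such a function behaves like a function of Gaussians, and this defeats it in one of two ways.

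- If $\mu$ has a negative eigenvalue, only linear functions attain the most negative correlation. Nonconstant linear functions of Gaussians are unbounded.
- If $\mu$ is positive semidefinite, the corresponding Gaussians are conditionally i.i.d., so they produce only completely positive tables.

Thus some coordinate must matter. Our reduction turns that coordinate into a proof of 3-colorability.

**Outline of the paper.** Section 2 describes the game and Section 3 the reduction. Section 4 shows that, on no-instances, functions that respect the game have small influences. Section 5 treats tables with a negative eigenvalue. Section 6 treats positive semidefinite tables and proves Theorem 3.

## 2 A smooth zero-knowledge game

By [17], there is a constant $\delta_0>0$ for which it is NP-hard to distinguish two kinds of graph $G_0$. A *yes-instance* is 3-colorable. In a *no-instance*, every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.

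Fix a rational $\gamma\in(0,1)$ and an integer $r$. An *arc* is an oriented edge of $G_0$. A *name* is an $r$-tuple of arcs, and a *label* is an $r$-tuple of ordered pairs of distinct colors. Let $W$ be the set of names and $L$ the set of labels.

A *check* $(w,\tilde w,p,\tilde p)$ consists of two names and two maps $p,\tilde p:L\to L'$. It is generated independently in each of the $r$ coordinates, as follows.

1. With probability $1-\gamma$, both names receive the same uniform arc. Both maps retain this coordinate of the label.
2. With probability $\gamma$, choose a vertex $v$ with probability proportional to its degree. The names receive independent uniform arcs incident to $v$. Each map retains only the color at the end of its arc occupied by $v$.

We call $(p,\tilde p)$ the *pattern*. Its law does not depend on $G_0$. Given the pattern, each name is uniform on $W$. Both maps send the uniform distribution on $L$ to the uniform distribution on $L'$. If every coordinate is of the first kind, then $w=\tilde w$, and we speak of the *identity* pattern.

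**Lemma 4** There is $r=r(\gamma)$ for which the following hold.

**(smoothness)** $\Pr[p(i)=p(i')]\le\gamma$ for all labels $i\ne i'$.

**(zero knowledge)** On a yes-instance there is a random $\ell:W\to L$ such that every $\ell(w)$ is uniform and $p(\ell(w))=\tilde p(\ell(\tilde w))$ for every check.

**(soundness)** On a no-instance, $\Pr[p(\ell(w))=\tilde p(\tilde\ell(\tilde w))]\le\gamma$ for all $\ell,\tilde\ell:W\to L$.

**Proof:** A coordinate in which $i$ and $i'$ differ is retained with probability $1-\gamma$. For zero knowledge, take a proper coloring and permute its colors at random, independently in each coordinate.

For soundness, consider the following two-prover game. The first prover properly colors a uniform arc. The second colors the same arc with probability $1-\gamma$, and a random endpoint of it otherwise. They win if they agree. The value is at most $1-\gamma\delta_0/2$. Raz's theorem [20] says that the value of the $r$-fold repetition tends to zero, at a rate that depends only on this bound and the number of answers. In the repeated game, the second prover can sample $(\tilde w,\tilde p)$ from her questions and answer $\tilde p(\tilde\ell(\tilde w))$. □

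A *link* is a check with probability $\frac12$, and is *free* otherwise. In a free link the two names are independent and uniform, and $L'$ is a single point. The labeling of Lemma 4 satisfies free links too.

## 3 From the game to a graph

### 3.1 The construction

Fix a finite set $A$ with $|A|\ge2$ and a positive rational distribution $\alpha$ on it. Let $\Omega=W\times A^L$, with the product of the uniform distribution and $\alpha^L$. We call $x$ the *shape* of the point $(w,x)$.

**Definition 3** A *mode* consists of a link pattern $(p,\tilde p)$ and two strings $y,y'\in A^{L'}$. To sample it, draw the names of a link with this pattern, and output
$$\big((w,\,y\circ p),\ (\tilde w,\,y'\circ\tilde p)\big)\in\Omega^2 .$$
Its *statistic* is the law of $(y_j,y'_j)$ for uniform $j\in L'$.

Let $V_N$ be the set of strings in $\Omega^N$ in which each shape $x$ occurs exactly $N\alpha^L(x)$ times. For an ergodic table $\sigma$ with marginal $\alpha$, define a graph $G_\sigma$ on $V_N$. Two strings $u,u'$ are adjacent if there are modes $m_1,\dots,m_N$, with average statistic $\sigma$, such that each $(u_t,u'_t)$ is a possible output of $m_t$.

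This relation is symmetric. It has no loops: a mode that outputs two equal points has $p=\tilde p$ and $y=y'$, so its statistic is diagonal, while $\sigma$ is not. For constant $\gamma$ and $N$ the graph is computable in polynomial time.

**Lemma 5** On a yes-instance there is a random $X:V_N\to A$ that has law $\sigma$ on every edge of $G_\sigma$, for all such $\sigma$ simultaneously.

**Proof:** Take $\ell$ from Lemma 4 and an independent uniform $t\in[N]$. If $u_t=(w,x)$, put $X_u=x_{\ell(w)}$. Given $t$, the law on an edge is the statistic of $m_t$. □

### 3.2 Tests

Soundness is analyzed by averaging over the edges in several ways.

**Definition 4** A *test* for $\sigma$ is a rational distribution $\tau$ on modes such that

1. both output shapes have law $\alpha^L$;
2. the average statistic is $\sigma$;
3. the support contains a free mode, and contains every identity mode whose shapes satisfy $\sigma^L(x,x')>0$.

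Its *operator* $Q$ on $L^2(\Omega)$ is given by $\langle f,Qg\rangle=\mathbb E f(u)g(u')$, where $(u,u')$ is sampled from a mode drawn from $\tau$.

A test does not depend on $G_0$, although its operator does. We write $\Delta(D)$ for the set of probability vectors on $D$. For a function on a product space, $h=\sum_S h_S$ denotes its orthogonal (Efron–Stein) decomposition, and $h^{\ge2}=\sum_{|S|\ge2}h_S$.

**Lemma 6** Fix $\epsilon>0$ and a finite list of tests. There is an $N$, independent of $G_0$, such that every random $X:V_N\to D$ yields a random $F:\Omega^N\to\Delta(D)$ with the following property. Let $Q$ be the operator of a listed test for $\sigma$. If the law of $X$ on each edge of $G_\sigma$ is entrywise within $\epsilon$ of $\mu$, then
$$|\mathbb E\langle F_a,Q^{\otimes N}F_b\rangle-\mu(a,b)|\le2\epsilon\qquad(a,b\in D).\tag{1}$$

**Proof:** Choose $n$ so that $n\tau$ is integral for each listed test $\tau$, and let $N=nM$.

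To *repair* a string in $\Omega^N$, delete a uniformly random set of surplus occurrences of each shape that occurs too often. Fill the vacated positions with the missing shapes, in random order and with fresh uniform names. Let $F_a(u)$ be the probability, over the repair of $u$, that $X$ equals $a$ at the repaired string.

Consider the bipartite multigraph on two copies of $A^L$ with one edge for each mode. Add one further edge for each pair of shapes; it is sampled by giving those shapes independent uniform names. Let $z$ be a vector of edge multiplicities in which each shape $x$ has degree $N\alpha^L(x)$ on both sides. Define a distribution $\mathcal K_z$ on $V_N^2$ by putting the $N$ edges in random order and sampling them independently. Then $\mathcal K_{N\tau}$ is supported on edges of $G_\sigma$.

Draw $N$ independent pairs from $\tau$, and repair the two resulting strings independently. By symmetry the outcome is a mixture of distributions $\mathcal K_z$, with $\mathbb E\|z-N\tau\|_1=O(\sqrt N)$. It therefore suffices to prove the following. If $\|z-N\tau\|_1\le N^{2/3}$ and $g,g':V_N\to[0,1]$, then the expectations of $g(u)g'(u')$ under $\mathcal K_z$ and $\mathcal K_{N\tau}$ differ by $o(1)$, uniformly in $G_0,z,g,g'$.

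*A single block mixes.* Let $B$ be the operator of the analogous distribution $\mathcal K_{n\tau}$ on $V_n^2$. We claim that its norm on mean-zero functions is at most some $\beta<1$ independent of $G_0$.

Suppose two positions hold distinct shapes that have a common neighbor in the support of $\sigma^L$. One step of the walk $BB^*$ can swap them and leave all other shapes unchanged. Since $\sigma^L$ is ergodic, such swaps connect all shape strings of $V_n$. A step can also leave the shape string unchanged.

Hence there is a constant $q$ such that, in $q$ steps, the walk can go from any shape string to any other while using a free mode at every position. Such a sequence of modes has constant probability. Given the sequence, the final names are independent and uniform, because a free mode refreshes a name and every mode preserves uniformity. Thus each row of $(BB^*)^q$ dominates a constant multiple of the uniform distribution. This proves the claim.

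*The discrepancy fits into few blocks.* The vector $z-N\tau$ has degree zero at every vertex. It is therefore a sum of $k\le N^{2/3}$ alternating cycles $z_1,\dots,z_k$. These have entries in $\{0,\pm1\}$ and are negative only on the support of $\tau$.

Split $[N]$ at random into $M$ blocks of size $n$. Sampling each block from $\mathcal K_{n\tau}$ gives $\mathcal K_{N\tau}$. To get $\mathcal K_z$, choose a random list $R$ of $k$ distinct blocks, and sample the $j$th of them from $\mathcal K_{n\tau+z_j}$ instead.

Fix the partition. In every block, both marginals are uniform on $V_n$. So both resulting operators preserve the component indexed by each $S\subseteq[M]$. On that component they differ in norm by at most
$$2\,\mathbb E_R\big[\mathbf 1_{S\cap R\neq\emptyset}\,\beta^{|S\setminus R|}\big].$$
If $|S|\le d$, this is at most $2dk/M$. If $|S|>d$, Markov's inequality bounds it by $4k/M+2\beta^{d/2}$. Take $d=N^{1/6}$. □

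### 3.3 A supply of tests

From now on, $C$ and $c$ denote positive constants whose values may change from line to line. They may depend on the tables, on $\gamma$, and on parameters fixed before $\gamma$. They never depend on $G_0$, on $N$, or on the parameter $\eta$ introduced below.

Let $T$ be the transition operator of $\sigma$ on $L^2(\alpha)$, so that $\langle\phi,T\psi\rangle=\sum\sigma(a,b)\phi(a)\psi(b)$. Let $\tau_0$ give weight $\sigma^L(x,x')$ to the identity mode with shapes $x,x'$. Its operator $P$ applies $T^{\otimes L}$ to the shape and leaves the name alone.

For a link $e=(w,\tilde w,p,\tilde p)$ and $f:\Omega\to\mathbb R$, define a function on $A^{L'}$ by
$$\nabla_ef(y)=f(w,y\circ p)-f(\tilde w,y\circ\tilde p).$$
Let $\kappa$ be a table with marginal $\alpha$ whose support lies in that of $\sigma$. Define a self-adjoint operator $J_\kappa$, of norm at most $C$, by
$$\langle f,J_\kappa g\rangle=\mathbb E_e\,\mathbb E_{(y,y')\sim\kappa^{L'}}\,\nabla_ef(y)\,\nabla_eg(y').$$

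For each pattern and each $y,y'$, the product expands into four modes with the same statistic. Two are identity modes in the support of $\tau_0$, and have sign $+$. The other two have sign $-$. The shapes cancel on each side. Consequently, **$P-\eta J_\kappa$ is the operator of a test for every small rational $\eta>0$.** This test dominates $\tau_0/2$ and gives weight at least $c\eta$ to some free mode.

### 3.4 Choosing the table σ

Let $\mu$ be as in part 3 of Theorem 1. Condition $\mu$ on each component of its support graph, and let $\sigma$ be the product of the resulting tables. No component is bipartite, so $\sigma$ is ergodic. It has at least two values, since otherwise $\mu$ would be diagonal and hence completely positive.

A $\sigma$-consistent graph is $\mu$-consistent: choose a component according to its mass, and keep that coordinate. The reduction for Theorem 1 outputs $G_\sigma$, and Lemma 5 gives completeness.

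The eigenvalues of $T$ are products of eigenvalues of the components. So if $\mu$ is positive semidefinite, then so is $\sigma$. Otherwise the transition operators of $\mu$ and $\sigma$ have the same least eigenvalue $-\rho$, with $0<\rho<1$.

## 4 Functions of small defect

For each name $w$, decompose $f:\Omega\to\mathbb R$ as a function of the shape:
$$f(w,x)=f_\emptyset(w)+\sum_{i\in L}f_i(w,x_i)+f^{\ge2}(w,x).$$

**Definition 5** The *defect* of $f$ is
$$\mathrm{def}(f)=\|f^{\ge2}\|^2+\mathbb E_e\|\nabla_ef\|^2.$$
For $g:\Omega^N\to\mathbb R$, let $\mathrm{Def}(g)$ be the sum over $t\in[N]$ of the expected defect of $g$ as a function of its $t$th coordinate.

The honest functions $\phi(x_{\ell(w)})$ have defect zero. We shall use the bounds
$$\mathrm{def}(f)\le C\,\mathrm{Var}f,\qquad \mathrm{Var}f_\emptyset\le C\,\mathrm{def}(f).\tag{2}$$
The first holds because $A^L$ has constant size. For the second, take a free link. The mean of $\nabla_ef$ differs from $f_\emptyset(w)-f_\emptyset(\tilde w)$ by at most $\|f^{\ge2}(w,\cdot)\|_\infty+\|f^{\ge2}(\tilde w,\cdot)\|_\infty$. Square and average over the two independent names.

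The defect ignores constants. Hence the components $g_S$, for $S\subseteq[N]$, are orthogonal for the quadratic form Def, and $\mathrm{Def}(g_S)\le C|S|\,\|g_S\|^2$.

**Lemma 7** Let $0<\theta<1$ and $\gamma<\theta^2/32$. There is $c>0$ such that the following holds on every no-instance. If $f:\Omega\to[-1,1]$ has $\mathrm{def}(f)\le c$, then fewer than a $\theta$ fraction of the names satisfy $\max_i\|f_i(w,\cdot)\|\ge\theta$.

**Proof:** Call such names *heavy*, and let $\ell(w)$ attain the maximum. Suppose that at least a $\theta$ fraction of the names are heavy.

Call a name *good* if $\|f^{\ge2}(w,\cdot)\|_\infty\le\theta/12$. Call a check *good* if both of its names are good and $\|\nabla_ef\|\le\theta/12$. For small $c$, a check is good with probability at least $1-\theta/4$.

At a good name, $f-f^{\ge2}$ is bounded by 2. The oscillations of the mean-zero functions $f_i(w,\cdot)$ add up to the oscillation of their sum, so
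$$\sum_i\|f_i(w,\cdot)\|\le4.$$
At a good check, $\|\nabla_e(f-f^{\ge2})\|\le\theta/4$. Taking the component at $j\in L'$ gives
$$\Big\|\sum_{p(i)=j}f_i(w,\cdot)-\sum_{\tilde p(i)=j}f_i(\tilde w,\cdot)\Big\|\le\theta/4 .$$

Take $j=p(\ell(w))$. The pattern is independent of $w$. So for good $w$, smoothness shows that the labels $i\ne\ell(w)$ with $p(i)=j$ have expected total norm at most $4\gamma$. Their total norm exceeds $\theta/2$ with probability at most $8\gamma/\theta\le\theta/4$. Therefore, with probability at least $\theta/2$, the name $\tilde w$ is good and
$$\sum_{\tilde p(i)=j}\|f_i(\tilde w,\cdot)\|\ge\theta/4.$$
For each good $\tilde w$, choose $\tilde\ell(\tilde w)=i$ with probability at least $\|f_i(\tilde w,\cdot)\|/4$. The two labelings pass a check with probability at least $\theta^2/32>\gamma$. This contradicts Lemma 4. □

For $h:A^n\to\mathbb R$, with measure $\alpha^n$, put
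$$\mathrm{Inf}_1(h)=\max_v\|h_{\{v\}}\|^2,\qquad \mathrm{Inf}_*(h)=\max_v\sum_{S\ni v}2^{-|S|}\|h_S\|^2 .$$
Then $\mathrm{Inf}_1\le2\,\mathrm{Inf}_*$, and $\sqrt{\mathrm{Inf}_*}$ is a seminorm bounded by the $L^2$ norm. For $g:\Omega^N\to\mathbb R$ and $\mathbf w\in W^N$, let $g_{\mathbf w}$ be the function on $A^{[N]\times L}$ obtained by fixing the names.

Lemma 7 leaves a cheater one option. Each coordinate might be influential for only a few names, while some coordinate is influential for most $\mathbf w$. The next lemma excludes this. The reason is that many coordinates would then occasionally be influential at once, which a bounded function cannot afford.

**Lemma 8** For every $\theta>0$ there is a $\gamma$ such that, on every no-instance, for all $N$ and all $g:\Omega^N\to[-1,1]$,
$$\mathbb E_{\mathbf w}\,\mathrm{Inf}_*(g_{\mathbf w})\le\theta+C\,\mathrm{Def}(g).$$

**Proof:** We assume $\theta<1$ and prove the bound with $4\theta$ in place of $\theta$. We first prove it for $\mathrm{Inf}_1$. By enlarging $C$, we may assume that $\mathrm{Def}(g)$ is below any given constant.

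Let $f^t(u)=\mathbb E[g\mid u_t=u]$. By convexity, $\mathrm{def}(f^t)\le\mathrm{Def}(g)$. Put
$$\mathrm{Err}(\mathbf w)=\sum_{t,i}\big\|(g_{\mathbf w})_{\{(t,i)\}}-f^t_i(w_t,\cdot)\big\|^2 .$$
Split $L^2(\Omega)$ into three orthogonal parts: the constants, the mean-zero functions of the name, and the functions with $f_\emptyset=0$. Viewed as functions on $\Omega^N$, the differences in Err are mutually orthogonal projections of $g$. They lie in tensor components that have at least one factor of the second kind. So (2) gives
$$\mathbb E\,\mathrm{Err}\le C\,\mathrm{Def}(g).$$

Call $t$ *active* if $\max_i\|f^t_i(w_t,\cdot)\|^2\ge\theta$. These events are independent; let $q_t$ be their probabilities. Put $K=\lceil4/\theta\rceil$ and $\theta_1=\theta/(2K)$. Choose $\gamma$ as in Lemma 7 for $\theta_1$. Then $q_t<\theta_1$ for every $t$.

Suppose that $\sum_tq_t>\theta$. We can then greedily form $K$ disjoint groups of coordinates, in each of which the $q_t$ sum to a number in $[\theta_1,2\theta_1)$. With probability at least $(\theta_1/2)^K$, every group has an active member. On that event,
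$$\sum_{t,i}\|f^t_i(w_t,\cdot)\|^2\ge4,\qquad\text{whereas}\qquad\sum_{t,i}\|(g_{\mathbf w})_{\{(t,i)\}}\|^2\le1.$$
Hence $\mathrm{Err}(\mathbf w)\ge1$ on that event. This is impossible when $\mathrm{Def}(g)$ is small. So $\sum_t q_t\le\theta$, and
$$\mathbb E\,\mathrm{Inf}_1(g_{\mathbf w})\le2\Big(\theta+\sum_tq_t\Big)+2\,\mathbb E\,\mathrm{Err}\le4\theta+C\,\mathrm{Def}(g).\tag{3}$$

Now choose a uniform subset $R\subseteq[N]$, and fix the coordinates outside $R$ at random. The restricted function $g^R$ satisfies $\mathbb E\,\mathrm{Def}(g^R)\le\mathrm{Def}(g)$.

Fix $\mathbf w$ and a variable $v=(t,i)$. The expected squared norm of the $\{v\}$-component of $g^R_{\mathbf w}$, taken as zero if $t\notin R$, equals
$$\sum_{S\ni v}\Pr[S\cap(R\times L)=\{v\}]\;\|(g_{\mathbf w})_S\|^2.$$
The probability here is $2^{-|S|}$ unless $S$ meets some row $\{t'\}\times L$ twice. Averaged over $\mathbf w$, the sets that do so have total weight at most $\mathrm{Def}(g)$. Hence
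$$\mathbb E\,\mathrm{Inf}_*(g_{\mathbf w})\le\mathbb E\,\mathrm{Inf}_1(g^R_{\mathbf w})+\mathrm{Def}(g).$$
Apply (3) to $g^R$. □

We also need a consequence of the central limit theorem.

**Lemma 9** For every $\delta>0$ there is $C_1=C_1(\alpha,\delta)$ such that, for all $n$ and all $h:A^n\to[-1,1]$,
$$\mathrm{Var}\,h\le\delta+C_1\big(\mathrm{Inf}_1(h)+\|h^{\ge2}\|^2\big).$$

**Proof:** Otherwise there is a sequence of functions with variance above $\delta$ along which $\mathrm{Inf}_1(h)$ and $\|h^{\ge2}\|$ tend to zero. The sums $\sum_vh_{\{v\}}$ have independent mean-zero terms, whose sup norms tend uniformly to zero. Along a subsequence they converge in law to a nondegenerate Gaussian. So does $h-\mathbb Eh$, which is impossible because it is bounded by 2. □

## 5 Tables with a negative eigenvalue

We prove part 3 of Theorem 1 when the transition operator of $\mu$ has least eigenvalue $-\rho<0$. One test suffices, namely $Q=P-\eta J_\sigma$.

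**Lemma 10** For small $\eta$ and every $f:\Omega\to\mathbb R$,
$$\langle f,(Q+\rho I)f\rangle\ge\tfrac{\eta\rho}{2}\,\mathrm{def}(f)-C\eta^2\|f\|^2,\qquad \langle f,(I-Q)f\rangle\ge c\eta\,\mathrm{Var}f.$$

**Proof:** A product of eigenvalues of $T$ equals $-\rho$ only if one factor is $-\rho$ and the others are 1. So the $(-\rho)$-eigenspace of $P$ consists of the functions $\sum_if_i(w,x_i)$ with $Tf_i(w,\cdot)=-\rho f_i(w,\cdot)$.

Write $f=f'+f''$, with $f'$ in this eigenspace and $f''$ orthogonal to it. We have $T^{\otimes L'}\nabla_ef'=-\rho\nabla_ef'$, and therefore $\langle f',J_\sigma f'\rangle=-\rho\,\mathrm{def}(f')$. It follows that
$$\langle f,(Q+\rho I)f\rangle\ge c\|f''\|^2+\eta\rho\,\mathrm{def}(f')-C\eta\|f\|\|f''\|.$$
Use $\mathrm{def}(f)\le2\,\mathrm{def}(f')+C\|f''\|^2$, and complete the square in $\|f''\|$. This gives the first inequality.

Next, $\langle f,(I-Q)f\rangle=\frac12\mathbb E(f(u)-f(u'))^2$, where $(u,u')$ is drawn from the test. The identity modes contribute at least $c\|f-f_\emptyset\|^2$. A free mode whose first shape is $x$ contributes at least
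$$c\eta\,\mathrm{Var}_wf(w,x)\ge c\eta\big(\tfrac12\mathrm{Var}f_\emptyset-C\|f-f_\emptyset\|^2\big).$$
Adding the two contributions gives the second inequality. □

**Soundness.** Let $\phi:D\to[-1,1]$ be a nonzero $(-\rho)$-eigenfunction of the transition operator of $\mu$. Set it to zero on values of probability zero. Let $v>0$ be its mean square under the marginal of $\mu$.

Take $C_1$ from Lemma 9 with $\delta=v/4$. Take $\gamma$ from Lemma 8 with $\theta=v/(64C_1)$. Let $\eta$ be a small rational, put $\epsilon=\eta^2$, and take $N$ from Lemma 6.

Suppose that $G_0$ is a no-instance and that $G_\sigma$ is not $\epsilon$-inconsistent for $\mu$. Take $F$ from Lemma 6 and put $h=\sum_a\phi(a)F_a$. Then $|h|\le1$ and $h^2\le\sum_a\phi(a)^2F_a$. By (1),
$$\mathbb E\langle h,Q^{\otimes N}h\rangle=-\rho v+O(\eta^2),\qquad \mathbb E\|h\|^2\le v+O(\eta^2).\tag{4}$$

By Lemma 10, the eigenvalues of $Q$ on mean-zero functions lie in $[-\rho-C\eta^2,\,1-c\eta]$. For small $\eta$, a product of two or more of them is at least
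$$-(\rho+C\eta^2)(1-c\eta)\ge-\rho+c'\eta .$$
Let $h^1=\sum_th_{\{t\}}$ be the degree-one part of $h$ over the $N$ coordinates. Then
$$\langle h,(Q^{\otimes N}+\rho I)h\rangle\ge c\eta\Big(\|h-h^1\|^2+\sum_t\mathrm{def}(h_{\{t\}})\Big)-C\eta^2 .$$
Comparing this with (4) gives
$$\mathbb E\Big[\|h-h^1\|^2+\sum_t\mathrm{def}(h_{\{t\}})\Big]=O(\eta),\qquad \mathbb E\|h\|^2\ge v-O(\eta^2).$$

By (2), $h$ is therefore within $O(\eta)$, in expected squared norm, of $\sum_{t,i}(h_{\{t\}})_i$. For fixed names, the latter is a sum of mean-zero functions of single variables. Hence
$$\mathbb E\|(h_{\mathbf w})^{\ge2}\|^2=O(\eta),\qquad \mathbb E\,\mathrm{Var}\,h_{\mathbf w}\ge v-O(\eta).$$

Let $g=\sum_{S\subseteq[N]}2^{-|S|}h_S$. This is $h$ averaged over resampling each coordinate with probability $\frac12$, so $|g|\le1$. Moreover,
$$\|g-h/2\|\le\|h-h^1\|,\qquad \mathrm{Def}(g)\le\sum_t\mathrm{def}(h_{\{t\}})+C\|h-h^1\|^2.$$
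Lemma 8 gives $\mathbb E\,\mathrm{Inf}_*(g_{\mathbf w})\le\theta+O(\eta)$, and so $\mathbb E\,\mathrm{Inf}_1(h_{\mathbf w})\le16\theta+O(\eta)$. Lemma 9 now yields
$$v\le v/4+16C_1\theta+O(\eta)=v/2+O(\eta).$$
This is false for small $\eta$. □

## 6 Positive semidefinite tables

### 6.1 Exact statistics force small influences

**Lemma 11** Let $\sigma_1,\dots,\sigma_m$ be positive semidefinite ergodic tables with marginal $\alpha$ and transition operators $T_1,\dots,T_m$. Let $\mu_1,\dots,\mu_m$ be tables on $D$, and let $0<\delta<1$. There are $\gamma$, $N$ and $\epsilon>0$ such that the following holds on every no-instance.

Suppose that a random $X:V_N\to D$ has law within $\epsilon$ of $\mu_k$ on every edge of $G_{\sigma_k}$, for every $k$. Then there is a random $f:A^n\to\Delta(D)$, with $n=N|L|$, such that for all $k,a,b$,
$$|\mathbb E\langle f_a,T_k^{\otimes n}f_b\rangle-\mu_k(a,b)|\le\delta,\qquad \mathbb E\,\mathrm{Inf}_*(T_k^{\otimes n}f_a)\le\delta .$$

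**Proof:** Let $\lambda<1$ bound the second eigenvalues of all the $T_k$, and put $\xi=\delta(1-\lambda)/8$. Take $\gamma$ from Lemma 8 with $\theta=\delta/4$. Let $\Pi$ be the projection of $L^2(\Omega)$ onto the constants, and put $U=(1-\xi)I+\xi\Pi$.

We shall list some tests for each $k$, take $N$ and $F$ from Lemma 6, and set
$$f=(U^{\otimes N}F)_{\mathbf w}$$
for uniform $\mathbf w$. The same $f$ serves for every $k$, so we drop that index.

*Step 1: the tests.* The support graph of $\sigma$ has a loop at every value, since $\sigma$ is positive semidefinite. We may therefore use $J_\kappa$ with $\kappa$ the diagonal table. Its quadratic form is $\mathbb E_e\|\nabla_e\psi\|^2$.

We add a second form. Take $x\in A^L$, labels $i\ne i'$, and values $a,a'$ adjacent to $x_i,x_{i'}$ respectively. Consider the mixed difference
$$\psi(w,x)-\psi(w,x^{i\to a})-\psi(w,x^{i'\to a'})+\psi(w,x^{i\to a,\,i'\to a'}).$$
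Let $\langle\psi,J'\psi\rangle$ be the sum of the squares of all such differences, averaged over $w$.

Any two of the four shapes form a pair in the support of $\sigma^L$. At each label, their four values cancel with the given signs. So each square is a signed combination of modes from the support of $\tau_0$, with zero marginals and zero statistic.

Suppose that all the differences vanish at a name $w$. Telescoping along paths of the support graph shows that they vanish for arbitrary $a,a'$, so $\psi^{\ge2}(w,\cdot)=0$. Since $A^L$ has constant size, it follows that $\|\psi^{\ge2}\|^2\le C\langle\psi,J'\psi\rangle$.

Put $J=J_\kappa+J'$ and $Q_\eta=P-\eta J$. Then
$$0\preceq J\preceq CI,\qquad J1=0,\qquad \mathrm{def}(\psi)\le C\langle\psi,J\psi\rangle.\tag{5}$$
Choose a small rational $\eta_0$. For $0<\eta\le\eta_0$, the operator $Q_\eta$ is Markov and its eigenvalues are at least $-C\eta\ge-\frac13$. When $\eta$ is rational, it is the operator of a test.

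We list the tests with $\eta_j=2^{-j}\eta_0$ for $0\le j\le K$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $N$ and $G_0$, by choosing $\eta_0$ small, $K$ large, and then $\epsilon$ small.

*Step 2: choosing a scale.* For operators $Y,Z$ on $L^2(\Omega)$, write
$$Y*Z=\sum_{t=1}^NZ^{\otimes(t-1)}\otimes Y\otimes Z^{\otimes(N-t)}.$$
For an operator $Z$ on $L^2(\Omega^N)$, write $[Z]=\mathbb E\sum_a\langle F_a,ZF_a\rangle$. Then $[I]\le1$. By polarization,
$$-Z\preceq Y\preceq Z\quad\text{implies}\quad|\mathbb E\langle F_a,YF_b\rangle|\le[Z].\tag{6}$$

Put $R_\eta=(I+Q_\eta)/2$, and let $|Q_\eta|$ be the operator absolute value. Define
$$\Phi(\eta)=[Q_\eta^{\otimes N}],\qquad\Psi(\eta)=[R_\eta^{\otimes N}],\qquad\Lambda(\eta)=[J*|Q_\eta|]\ge0.$$
Then $\Phi'=-[J*Q_\eta]$ and $\Psi'=-\frac12[J*R_\eta]\le0$. If $Q_\eta$ were positive semidefinite, we would have $\Lambda=-\Phi'$. We use $\Psi$ to pay for its small negative eigenvalues.

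Every eigenvalue $s$ of $Q_\eta$ satisfies $|s|\le(1+s)/2$. A negative one satisfies $|s|\le C\eta(1+s)/2$. Comparing products of eigenvalues gives
$$|Q_\eta|^{\otimes(N-1)}-Q_\eta^{\otimes(N-1)}\preceq C\eta\,R_\eta^{\otimes(N-1)},$$
and hence
$$\Lambda(\eta)\le-\Phi'(\eta)-C\eta\,\Psi'(\eta).$$

Since $0\le\Psi\le1$, there is a $j<K$ with $\Psi(\eta_{j+1})-\Psi(\eta_j)\le1/K$. By (1), $|\Phi(\eta_{j+1})-\Phi(\eta_j)|\le4|D|\epsilon$. So the mean of $\Lambda$ over $[\eta_{j+1},\eta_j]$ is at most
$$4|D|\epsilon/\eta_K+C/K=o(1).$$
Fix an $\eta$ in this interval with $\Lambda(\eta)=o(1)$, and write $Q=Q_\eta$. By (6), the derivative of $\mathbb E\langle F_a,Q_\eta^{\otimes N}F_b\rangle$ is bounded in absolute value by $\Lambda$. Integrating from $\eta_j$ gives
$$\mathbb E\langle F_a,Q^{\otimes N}F_b\rangle=\mu(a,b)+o(1).\tag{7}$$

*Step 3: the statistics of $f$.* On components of degree $d$, the operator $U^{\otimes N}$ is multiplication by $(1-\xi)^d$. Therefore
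$$\pm\big(Q^{\otimes N}-(UQU)^{\otimes N}\big)\preceq2\xi\,(I-\Pi)*|Q|.$$
We have $I-P\preceq I-Q\preceq2(I-|Q|)$. Together with (2) and (5), this gives
$$I-\Pi\preceq\frac{I-P}{1-\lambda}+CJ\preceq\frac{2(I-|Q|)}{1-\lambda}+CJ .$$
Also $(I-|Q|)*|Q|\preceq I$, because each of its eigenvalues is the probability of exactly one failure in $N$ independent trials. By (6), replacing $Q$ with $UQU$ in (7) costs at most
$$\frac{4\xi}{1-\lambda}+C\Lambda(\eta)=\frac\delta2+o(1).$$

Considering each degree separately, we also get
$$\|(Q^{\otimes N}-P^{\otimes N})U^{\otimes N}\|\le\sup_dC\eta\, d(1-\xi)^d=o(1).\tag{8}$$
So we may further replace $UQU$ with $UPU$. Finally,
$$\langle F_a,(UPU)^{\otimes N}F_b\rangle=\mathbb E_{\mathbf w}\langle f_a,T^{\otimes n}f_b\rangle,$$
which proves the first assertion.

*Step 4: the influences of $f$.* If $\psi^{\ge2}=0$, then $\nabla_eP\psi=T^{\otimes L'}\nabla_e\psi$. Splitting off $\psi^{\ge2}$ therefore gives $\mathrm{def}(P\psi)\le C\,\mathrm{def}(\psi)$ for every $\psi$. By (2) and (5),
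$$\mathrm{def}(QU\psi)\le2\,\mathrm{def}(P\psi)+C\|J\psi\|^2\le C\langle\psi,J\psi\rangle .$$

The function $g=(QU)^{\otimes N}F_a$ takes values in $[0,1]$. Since $(QU)^2\preceq|Q|$,
$$\mathbb E\,\mathrm{Def}(g)\le C\,[J*(QU)^2]\le C\Lambda(\eta)=o(1).$$
Lemma 8 gives $\mathbb E\,\mathrm{Inf}_*(g_{\mathbf w})\le\delta/4+o(1)$. By (8), $g_{\mathbf w}$ is within $o(1)$ of $T^{\otimes n}f_a$ in mean square. Hence $\mathbb E\,\mathrm{Inf}_*(T^{\otimes n}f_a)\le\delta/2+o(1)$. □

### 6.2 One table

Let $\zeta(t)$ be the squared distance from $t$ to $[0,1]$. For $q:A^n\to\mathbb R$, put $\mathcal N_sq=\sum_Ss^{|S|}q_S$. The *influence* of a variable $v$ on $q$ is $\sum_{S\ni v}\|q_S\|^2$.

Fix an orthonormal basis of $L^2(\alpha)$ that contains the constant 1, and expand $q$ in the product basis. Let $q^{\mathcal G}$ be the result of replacing the nonconstant basis functions of all the variables by independent standard Gaussians.

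**Proposition 1** [Mossel–O'Donnell–Oleszkiewicz; 15, Section 3] Fix $\alpha$, $s\in(0,1)$ and $\delta>0$. There is $\beta>0$ such that, for all $n$, if $\|q\|\le1$ and all influences on $q$ are at most $\beta$, then
$$|\mathbb E\,\zeta(\mathcal N_sq)-\mathbb E\,\zeta((\mathcal N_sq)^{\mathcal G})|\le\delta.$$

**Lemma 12** Let $T$ be the operator of a positive semidefinite ergodic table, and put $\Theta=(\sqrt T)^{\otimes n}$. For every $\delta_1>0$ there is $\theta>0$ such that, for all $n$, every $f:A^n\to[0,1]$ with $\mathrm{Inf}_*(T^{\otimes n}f)\le\theta$ satisfies $\mathbb E\,\zeta(\Theta f)\le\delta_1^2$.

**Proof:** Work in an eigenbasis of $T$, and let $\lambda<1$ be its second eigenvalue.

We first observe that the influences on $\Theta f$ tend to zero with $\theta$, uniformly in $n$. Fix $b>0$. Basis terms whose $T^{\otimes n}$-eigenvalue is below $b$ contribute at most $b$ to an influence. The remaining terms have degree at most some $d=d(b,\lambda)$, and contribute at most $2^d\theta/b$.

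Choose $s<1$ with $\sup_d(1-s^{2d})\lambda^{d/2}\le\delta_1/3$. Take $\beta$ from Proposition 1 for $s$ and $\delta_1^2/18$.

The influences on $\mathcal N_sf$ sum to at most $\sup_dds^{2d}$, so only a bounded number of them exceed $\beta$. Average $\mathcal N_sf$ over the corresponding variables, and call the result $q$. Then $q$ takes values in $[0,1]$, and all influences on $q$ and on $\Theta q$ are at most $\beta$.

The quantity $\|\Theta(\mathcal N_sf-q)\|^2$ is at most the sum of the influences of those variables on $\Theta f$. For small $\theta$ it is at most $(\delta_1/3)^2$. Consequently,
$$\|\Theta f-\mathcal N_s\Theta q\|\le2\delta_1/3.$$

On Gaussian polynomials $\Theta$ is an averaging operator. It replaces a variable $G$ of eigenvalue $\lambda'$ by $\sqrt{\lambda'}\,G+\sqrt{1-\lambda'}\,G'$, and averages over the independent copy $G'$. Since $\zeta$ is convex, two applications of Proposition 1 give
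$$\mathbb E\,\zeta(\mathcal N_s\Theta q)\le\mathbb E\,\zeta((\mathcal N_sq)^{\mathcal G})+\frac{\delta_1^2}{18}\le\frac{\delta_1^2}9 .$$
The triangle inequality finishes the proof. □

**Proof of Theorem 1, part 3, concluded:** Let $\mu$ be positive semidefinite but not completely positive. The cone of completely positive matrices is closed, so $\mu$ has positive distance from it.

Choose $\delta_1$ small. Take $\theta$ from Lemma 12, and apply Lemma 11 to $\sigma$ and $\mu$ with $\delta\le\min(\delta_1,\theta\delta_1^2)$. Suppose that $G_0$ is a no-instance and $G_\sigma$ is not $\epsilon$-inconsistent for $\mu$. Let $f$ be the resulting random function.

Put $H_a=\Theta f_a$, and let $\bar H_a$ be $H_a$ truncated to $[0,1]$. We always have $\|H_a-\bar H_a\|\le\|H_a\|\le1$. So Lemma 12 and Markov's inequality give
$$\mathbb E\|H_a-\bar H_a\|^2\le\delta_1^2+\delta/\theta\le2\delta_1^2.$$
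The matrix $\big(\mathbb E\langle\bar H_a,\bar H_b\rangle\big)_{a,b}$ is completely positive. Since $\langle H_a,H_b\rangle=\langle f_a,T^{\otimes n}f_b\rangle$, it is entrywise within $4\delta_1$ of $\mu$. For small $\delta_1$ this is a contradiction. □

### 6.3 Two tables

**Proof of Theorem 3:** If some table in the family is not completely positive, Theorem 1 applies. It remains to treat two different completely positive ergodic tables $\sigma_1,\sigma_2$ with a common marginal $\alpha$. They are positive semidefinite. Let $A\subseteq D$ be the support of $\alpha$.

The reduction asserts $\sigma_k$ on each edge of $G_{\sigma_k}$, for $k=1,2$. Lemma 5 gives completeness. Suppose that a no-instance yields an instance that is not $\epsilon$-inconsistent, and take $f$ from Lemma 11 with $\mu_k=\sigma_k$. We derive a contradiction for small $\delta$. In the rest of this proof, constants depend only on the tables.

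On mean-zero functions, the forms $I-T_1$ and $I-T_2$ are positive definite and different. After exchanging them if necessary, the minimum of the ratio of the second to the first is $1-s$ for some $s\in(0,1)$. Let $\phi$ attain it, scaled so that $|\phi|\le1$ and extended by zero to $D$. Put
$$Z_n=sI+(1-s)T_1^{\otimes n}-T_2^{\otimes n}.$$
Then $Z_1\succeq0$ and $\langle\phi,Z_1\phi\rangle=0$.

Let $\omega(t)=s+(1-s)t$. Since $0\preceq T_2\preceq\omega(T_1)$, we have $T_2^{\otimes n}\preceq\omega(T_1)^{\otimes n}$. Moreover,
$$\omega(tt')-\omega(t)\omega(t')=s(1-s)(1-t)(1-t').$$
Let $\lambda$ be the second eigenvalue of $T_1$. The identity shows, by induction, that $Z_n\succeq s(1-s)(1-\lambda)^2I$ on components of degree at least two. Thus every $h:A^n\to\mathbb R$ satisfies
$$\langle h,Z_nh\rangle\ge\sum_v\langle h_{\{v\}},Z_1h_{\{v\}}\rangle+c\|h^{\ge2}\|^2\ge0.\tag{9}$$

Take $h=\sum_a\phi(a)f_a$. Lemma 11 gives
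$$\mathbb E\langle h,T_k^{\otimes n}h\rangle=\langle\phi,T_k\phi\rangle+O(\delta),\qquad\mathbb E\|h\|^2\le\|\phi\|^2+O(\delta),$$
where the second bound is obtained as in (4). Hence
$$\mathbb E\langle h,Z_nh\rangle=s\big(\mathbb E\|h\|^2-\|\phi\|^2\big)+O(\delta)\le O(\delta).$$
By (9), $\mathbb E\|h^{\ge2}\|^2=O(\delta)$ and $\mathbb E\|h\|^2\ge\|\phi\|^2-O(\delta)$.

Since $Z_1\succeq sI-T_2$, for each variable $v$ we have
$$s\|h_{\{v\}}\|^2\le\langle h,Z_nh\rangle+\|T_2h_{\{v\}}\|\le\langle h,Z_nh\rangle+\sqrt{2\,\mathrm{Inf}_*(T_2^{\otimes n}h)}.$$
So $\mathbb E\,\mathrm{Inf}_1(h)=O(\sqrt\delta)$. By Lemma 9, $\mathbb E\,\mathrm{Var}\,h$ tends to zero with $\delta$. On the other hand,
$$\mathbb E\,\mathrm{Var}\,h\ge\mathbb E\langle h,(I-T_1^{\otimes n})h\rangle\ge\langle\phi,(I-T_1)\phi\rangle-O(\delta),$$
and $\langle\phi,(I-T_1)\phi\rangle>0$. This is the required contradiction. □

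**Remark:** The soundness proofs use only the average law of an edge under the finitely many distributions $\mathcal K_{N\tau}$. So the gaps in Theorems 1 and 3 also hold for the weighted notion of inconsistency in [12]. The reduction supplies the weights by choosing a listed test, an edge drawn from its $\mathcal K_{N\tau}$, and a uniform pair of values.

## 7 Open Questions

Our proofs use symmetry throughout, since they diagonalize the transition operator. Is there a dichotomy for asymmetric tables, for families whose supports may be disconnected or bipartite, or for statistics on more than two variables?

We have not estimated $\epsilon(\mu)$, and the value given by the proof is very small. For ergodic tables with a fixed spectral gap and marginal, can it be taken polynomial in the distance from $\mu$ to the completely positive matrices?

Finally, the theorem of Kilian and Naor holds even when every pair of variables is constrained. Which fixed families of tables remain hard under that requirement?

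## References

[1] R. Allerstorfer, M. Christandl, D. Grinko, I. Nechita, M. Ozols, D. Rochette, P. Verduyn Lunel, *Monogamy of highly symmetric states*, arXiv:2309.16655.

[2] N. Alon, I. Dinur, E. Friedgut, B. Sudakov, *Graph products, Fourier analysis and spectral techniques*, Geom. Funct. Anal. 14, 2004.

[3] M. Braverman, S. Khot, N. Lifshitz, D. Minzer, *An invariance principle for the multi-slice, with applications*, Proc. FOCS, 2021; arXiv:2110.10725.

[4] J. Briët, O. Regev, R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Proc. FOCS, 2015; arXiv:1412.4413.

[5] A. Caprara, F. Furini, C. Gentile, L. Liberti, A. Lodi, *Hardness of some optimization problems over correlation polyhedra*, arXiv:2605.02896.

[6] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan, *Approximating the domatic number*, SIAM J. Comput. 32, 2002.

[7] O. Goldreich, S. Micali, A. Wigderson, *Proofs that yield nothing but their validity*, J. ACM 38, 1991.

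[8] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, Proc. SODA, 2012.

[9] P. Hell, J. Nešetřil, *On the complexity of H-coloring*, J. Combin. Theory Ser. B 48, 1990.

[10] P. Kaski, H. Mannila, C. K. Mohapatra, *Optimal union probability interval is NP-hard*, arXiv:2605.03556.

[11] S. Khot, *Hardness results for coloring 3-colorable 3-uniform hypergraphs*, Proc. FOCS, 2002.

[12] J. Kilian, M. Naor, *On the complexity of statistical reasoning*, Proc. 3rd Israeli Symp. on Theory of Computing and Systems, 1995, pp. 209–217; revised 1998.

[13] D. Koller, N. Megiddo, *Constructing small sample spaces satisfying given constraints*, Proc. STOC, 1993.

[14] J.-F. Mai, *The infinite extendibility problem for exchangeable real-valued random vectors*, arXiv:1907.04054.

[15] E. Mossel, R. O'Donnell, K. Oleszkiewicz, *Noise stability of functions with low influences: invariance and optimality*, Ann. of Math. 171, 2010.

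[16] OpenAI, *The Unique Games Theorem*, preprint, September 2026.

[17] E. Petrank, *The hardness of approximation: gap location*, Computational Complexity 4, 1994.

[18] I. Pitowsky, *Correlation polytopes: their geometry and complexity*, Math. Programming 50, 1991.

[19] P. Raghavendra, D. Steurer, *Graph expansion and the unique games conjecture*, Proc. STOC, 2010.

[20] R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27, 1998.

[21] E. Scheinerman, D. Ullman, **Fractional Graph Theory**, Wiley, 1997.
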